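\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\rm R}}
\newcommand{\co}{\mathop{\rm co}\nolimits}

\title{An elementary proof of Nikitin's necessary condition of stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nikitin's necessary condition states that every point of a set over which a system is stabilizable is joined to an arbitrarily small ball about the origin by a solution of Pontryagin's Hamiltonian system. We prove it under the original hypotheses: a $C^1$ system with bounded state derivative, a compact control set, and Filippov solutions. The proof consists of a finite-dimensional minimization, the chain rule and one passage to the limit. It uses neither the maximum principle nor the existence of an optimal control, which can fail. We also show that the companion sufficient condition is false as printed, and prove it when the local Lyapunov function decreases strictly on the level set that emits the rays.
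\end{abstract}

\section{INTRODUCTION}

Nikitin \cite{Nikitin} describes stabilization in optical terms. Solutions of Pontryagin's Hamiltonian system, run backwards from a small ball about the origin, play the role of rays. His Theorem 3.1, which we take as the main theorem, says that a system can be stabilized over a set only if the rays illuminate that set. The proof in \cite{Nikitin} minimizes $\|x(T)\|$ and quotes two results: the existence of an optimal control and the maximum principle \cite{Pontryagin}. The first is not available, because the velocity sets are not assumed convex. The simplest complete proof known to us is the standard repair, which has four steps. One represents a closed loop solution by a relaxed control using a measurable selection theorem, and obtains an optimal relaxed control by weak compactness \cite{Warga}. One then applies the maximum principle for measurable controls (see \cite{Dmitruk} for a discussion of its proofs), and identifies the result with a Filippov solution.

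\vspace{0.1cm}

The proof below needs only the last of these steps. We sample a closed loop solution and add its own discretization errors to the Euler scheme as a fixed forcing term. The samples then satisfy the scheme exactly, so the best discrete trajectory ends at least as close to the origin as they do. By the chain rule this trajectory is a discrete ray, and it remains to refine the mesh. There is no need to approximate controls or to prove convergence of optimal values.

\vspace{0.1cm}

The ingredients are known, and our contribution is their arrangement. The discrete maximum principle for convex velocity sets goes back to Halkin \cite{Halkin}. The closest earlier work is the method of discrete approximations of Mordukhovich \cite{Mordukhovich}; see also \cite{Pang}, and \cite{Sandberg} for the symplectic Euler scheme that appears below. Small error terms that keep a reference trajectory feasible occur in \cite{Cao}. Lemma \ref{closure} is the usual closure lemma \cite{Filippov}, and Lemma \ref{hull} is a form of the Danskin--Clarke formula for the gradient of a minimum \cite{Clarke}. Both are proved here.

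\vspace{0.1cm}

After the main theorem we turn to the sufficient condition \cite[Theorem 3.2]{Nikitin}. An example shows that it fails as printed. We prove it under an additional strict inequality, which \cite{Nikitin} imposes only in its next theorem. This part is a correction rather than a simplification, and the main proof does not depend on it.

\section{PRELIMINARIES}

We study the system
\begin{equation}\label{system}
\dot x=f(t,x,u),\qquad x\in\R^n,\quad u\in\Omega,
\end{equation}
where $\Omega\subset\R^m$ is nonempty and compact. Throughout, $f$ and $f_x=\partial f/\partial x$ are continuous and
\begin{equation}\label{bound}
\|f_x(t,x,u)\,x\|\le Q\|x\|
\end{equation}
for a constant $Q$. These assumptions are contained in those of \cite{Nikitin}. Integration along the segment from $0$ to $x$ gives $\|f(t,x,u)-f(t,0,u)\|\le Q\|x\|$. Hence, on each bounded time interval,
\begin{equation}\label{growth}
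\|f(t,x,u)\|\le C(1+\|x\|).
\end{equation}

As in \cite{Nikitin}, discontinuous equations are understood in the sense of \cite{Filippov}. An absolutely continuous function $z$ solves $\dot z=g(t,z)$ if, for almost every $t$, the vector $\dot z(t)$ belongs to the \emph{Filippov set}
\[
\bigcap_{U,\,Z}\overline{\co}\;g(t,U\setminus Z).
\]
Here $U$ runs over the neighborhoods of $z(t)$ and $Z$ over the sets of measure zero.

\begin{definition}
A measurable feedback $u(t,x)\in\Omega$ stabilizes (\ref{system}) over a compact set $K$ if the origin is a stable equilibrium of the closed loop system and all its solutions with $x(t_0)\in K$, $t_0\in\R$, tend to the origin as $t\to\infty$.
\end{definition}

Put $F(t,x)=\co f(t,x,\Omega)$. This set is compact and convex, and it depends continuously on $(t,x)$ in the Hausdorff metric. A solution of $\dot x\in F(t,x)$ is called a \emph{trajectory}. By continuity of $F$, every closed loop solution is a trajectory.

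Write $z=(x,\nu)$ and
\[
S(t,z,u)=\langle\nu,f(t,x,u)\rangle,\qquad
X(t,z,u)=(f,\,-f_x^{\top}\nu)=J\nabla_zS,
\]
where $J(a,b)=(b,-a)$. Let $u(t,z)$ be any choice of a minimizer of $S(t,z,\cdot)$ over $\Omega$. Pontryagin's system is
\begin{equation}\label{Pontryagin}
\dot z=X(t,z,u(t,z)),
\end{equation}
and its Filippov solutions are called \emph{extremals}. Set
\[
G(t,z)=\co\{X(t,z,u):\ u\mbox{ minimizes }S(t,z,\cdot)\mbox{ over }\Omega\}.
\]
A limit of minimizers is a minimizer. Therefore $G$ has compact convex values and is upper semicontinuous: any given neighborhood of $G(t,z)$ contains $G(t',z')$ for all $(t',z')$ close to $(t,z)$.

\begin{lemma}\label{closure}
Let $\Gamma$ be $F$ or $G$. Let functions $z_N$ with a common Lipschitz constant converge uniformly to $z$ on $[a,b]$. If for almost every $t$ the point $(t,z_N(t),\dot z_N(t))$ is within $\eta_N$ of the graph of $\Gamma$, and $\eta_N\to0$, then $\dot z\in\Gamma(t,z)$ almost everywhere.
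\end{lemma}

{\bf Proof.} The limit $z$ is Lipschitz. Let $t<b$ be a point where it is differentiable, and let $D$ be the closed $\eta$-neighborhood of $\Gamma(t,z(t))$. By upper semicontinuity there is $r>0$ such that, for large $N$, we have $\dot z_N\in D$ almost everywhere on $[t,t+r]$. Since $D$ is closed and convex, it contains the averages $(z_N(t+s)-z_N(t))/s$ for $0<s\le r$. Let $N\to\infty$, then $s\to0$, then $\eta\to0$. {\bf Q.E.D.}

\begin{lemma}\label{hull}
For every choice of $u(t,z)$, the extremals are exactly the solutions of $\dot z\in G(t,z)$.
\end{lemma}

{\bf Proof.} Fix $(t,z)$ and omit $t$. The Filippov set lies in $G(z)$ by upper semicontinuity. Conversely, let $\bar u$ be a minimizer at $z$, and let $U$, $Z$ and a vector $d$ be given. Choose $z_k=z+d/k+o(1/k)$ in $U\setminus Z$ and put $u_k=u(z_k)$. Since $u_k$ minimizes at $z_k$ and $\bar u$ minimizes at $z$,
\[
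S(z_k,u_k)-S(z,u_k)\le S(z_k,\bar u)-S(z,\bar u).
\]
Multiply by $k$. As $\nabla_zS$ is uniformly continuous on compact sets,
\[
\langle\nabla_zS(z_k,u_k),d\rangle\le\langle\nabla_zS(z,\bar u),d\rangle+o(1).
\]
Thus no hyperplane strictly separates $\nabla_zS(z,\bar u)$ from the vectors $\nabla_zS(z',u(z'))$, $z'\in U\setminus Z$, so it lies in their closed convex hull. Applying $J$, we see that $X(z,\bar u)$ belongs to the Filippov set, which is convex. {\bf Q.E.D.}

\section{NECESSARY AND SUFFICIENT CONDITIONS}

We begin with the main theorem of \cite{Nikitin}.

\begin{theorem}\label{necessary}
Suppose that the system (\ref{system}), subject to (\ref{bound}), is stabilizable over $K$. Then for all $\delta>0$, $t_0\in\R$ and $x_0\in K$ there are $\nu_0\in\R^n$, $T>\max(0,t_0)$ and a Filippov solution $(x,\nu)$ of (\ref{Pontryagin}) on $[t_0,T]$ such that
\[
x(t_0)=x_0,\qquad \nu(t_0)=\nu_0,\qquad \|x(T)\|\le\delta,\qquad \nu(T)=x(T).
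\]
\end{theorem}

Take a closed loop solution $y$ with $y(t_0)=x_0$, and any $T>\max(0,t_0)$ with $\|y(T)\|\le\delta$. The theorem is then the case $V(x)=\frac12\|x\|^2$ of the following statement.

\begin{lemma}\label{compare}
For every $V\in C^1(\R^n)$ and every trajectory $y$ on $[t_0,T]$ there is an extremal $(x,\nu)$ on $[t_0,T]$ with
\begin{equation}\label{ends}
x(t_0)=y(t_0),\qquad V(x(T))\le V(y(T)),\qquad \nu(T)=\nabla V(x(T)).
\end{equation}
\end{lemma}

{\bf Proof.} \emph{Sampling.} Put $h=(T-t_0)/N$ and $t_i=t_0+ih$. The map $t\mapsto F(t,y(t))$ is uniformly continuous. So on $[t_i,t_{i+1}]$ the velocity $\dot y$, and hence its average, lies within $\eta_N$ of the convex set $F(t_i,y(t_i))$, where $\eta_N\to0$. We can therefore fix vectors $e_i$ with $\|e_i\|\le\eta_N$ such that the samples $\xi_i=y(t_i)$ satisfy
\begin{equation}\label{chain}
\xi_0=y(t_0),\qquad \xi_{i+1}\in\xi_i+h\big(F(t_i,\xi_i)+e_i\big),\quad 0\le i<N.
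\end{equation}

\emph{Minimization.} Call any solution $(\xi_0,\dots,\xi_N)$ of (\ref{chain}) a chain. The chains form a compact set. Choose one that minimizes $V(\xi_N)$. Since the samples form a chain, $V(\xi_N)\le V(y(T))$.

For the chosen chain write $\xi_{i+1}=\phi_i(\xi_i)$, where
\[
\phi_i(\xi)=\xi+h\big(g_i(\xi)+e_i\big),\qquad
g_i(\xi)=\sum_j\lambda_{ij}f(t_i,\xi,u_{ij})
\]
and each sum is a finite convex combination with positive weights. Define
\[
W_N=V,\qquad W_i=W_{i+1}\circ\phi_i,\qquad p_i=\nabla W_i(\xi_i).
\]
The chain rule gives
\begin{equation}\label{adjoint}
p_N=\nabla V(\xi_N),\qquad p_i=p_{i+1}+h\,g_i'(\xi_i)^{\top}p_{i+1}.
\end{equation}
Any point of the convex set $\xi_i+h(F(t_i,\xi_i)+e_i)$ may replace $\xi_{i+1}$: applying $\phi_{i+1},\dots,\phi_{N-1}$ to it completes a new chain. Hence $\xi_{i+1}$ minimizes $W_{i+1}$ over this set, and so
\[
\langle p_{i+1},f(t_i,\xi_i,u)-g_i(\xi_i)\rangle\ge0\qquad\mbox{for all }u\in\Omega.
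\]
Thus a weighted average of the numbers $\langle p_{i+1},f(t_i,\xi_i,u_{ij})\rangle$ is at most the minimum over $\Omega$, and every $u_{ij}$ is a minimizer. Together with (\ref{adjoint}) this yields
\begin{equation}\label{Euler}
\frac{(\xi_{i+1},p_{i+1})-(\xi_i,p_i)}{h}\in G(t_i,\xi_i,p_{i+1})+(e_i,0).
\end{equation}

\emph{The limit.} Once $\eta_N\le1$, the estimate (\ref{growth}) gives
\[
1+\|\xi_{i+1}\|\le\big(1+(C+1)h\big)(1+\|\xi_i\|).
\]
So the $\xi_i$ are bounded independently of $i$ and $N$. The same is then true of $g_i'(\xi_i)$, and by (\ref{adjoint}) of $p_i$. Let $z_N$ be the broken line with $z_N(t_i)=(\xi_i,p_i)$. These functions are uniformly bounded and, by (\ref{Euler}), have a common Lipschitz constant. By Arzel\`a's theorem a subsequence converges uniformly to some $z=(x,\nu)$, which inherits (\ref{ends}). By (\ref{Euler}), the point $(t,z_N(t),\dot z_N(t))$ is within $\eta_N+O(h)$ of the graph of $G$. Lemmas \ref{closure} and \ref{hull} show that $z$ is an extremal.

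{\bf Q.E.D.}

\vspace{0.1cm}

This completes the proof of Theorem \ref{necessary}. The wording in \cite{Nikitin} refers to ``the solution'' of (\ref{Pontryagin}). A variant of the classical chattering example shows that this must mean a suitable Filippov solution, as above. Consider
\[
\dot x_1=u,\qquad \dot x_2=-x_2+q(x_1),\qquad q(s)=\ln(1+s^2),\qquad\Omega=\{-1,1\}.
\]
The derivatives of $f$ are bounded, and the feedback $u=-{\rm sgn}\,x_1$ (with either value at $x_1=0$) stabilizes the system over every compact set. Take $t_0=0$ and $x_0=(0,1)$. For ordinary controls $\|x(T)\|>e^{-T}$, while fast switching approaches this bound. So the optimal control invoked in \cite{Nikitin} does not exist.

Now let an extremal from $x_0$ satisfy $\nu(T)=x(T)$. Since $\dot\nu_2=\nu_2$ and $\nu_2(T)=x_2(T)>0$, we have $\nu_2>0$. Therefore
\[
\frac{d}{dt}(x_1\nu_1)=-|\nu_1|-\nu_2\,x_1q'(x_1)\le0 .
\]
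The product $x_1\nu_1$ starts at $0$ and ends at $x_1(T)^2\ge0$. This forces $x_1\equiv\nu_1\equiv0$, which no control with values $\pm1$ produces. Moreover, the same initial data admit a second extremal, with $x_1=t$ and $\nu_1<0$ for $t>0$, and it never satisfies $\nu=x$. Hence Theorem \ref{necessary} cannot be strengthened to ordinary solutions or to all Filippov solutions.

\vspace{0.1cm}

We pass to sufficient conditions for a stationary system $\dot x=f(x,u)$, with a stationary choice $u(x,\nu)$ of the minimizer. Let $V\in C^1(\R^n)$, $V(0)=0$ and $\varepsilon>0$, and let $B=\{V\le\varepsilon\}$ be compact. A \emph{ray} is an extremal on an interval $[0,s]$, $s\ge0$, with
\[
V(x(s))=\varepsilon,\qquad\nu(s)=\nabla V(x(s)).
\]
Let $L$ be the set of initial points $(x(0),\nu(0))$ of rays, and let $\pi(x,\nu)=x$. The hypotheses of \cite[Theorem 3.2]{Nikitin} are the following.
\begin{itemize}
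\item[i.] A feedback $w(x)$ stabilizes the system over $B$, and $\langle\nabla V(x),f(x,w(x))\rangle\le0$ for $0<V(x)\le\varepsilon$.
\item[ii.] There is a function $k$ such that $u(x,\nu)=k(x)$ for all $(x,\nu)\in L$.
\end{itemize}
The conclusion claimed there is stabilizability over every compact $K\subset\pi(L)$.

These hypotheses are not enough. In polar coordinates on the plane, consider
\[
\dot r=-\rho(x)\,r,\qquad\dot\theta=\alpha(r)\,u,\qquad |u|\le1 .
\]
Here $\rho\ge0$ is smooth, vanishes only at the point $a=(1,0)$, and equals $1$ for $\|x-a\|\ge1/2$. The function $\alpha\ge0$ is smooth, not identically zero, and supported in $(2,3)$. Take $w=0$ and $V=\int_0^r s\sin^2(1/s)\,ds$, and let $\varepsilon$ be any of the positive critical values of $V$, which accumulate at $0$. Condition i holds. Every ray has $\nu\equiv0$, so ii holds as well. Each point of the circle $K=\{r=3\}$ is steered to $B$ by a constant control that turns it off the positive $x_1$-axis. With $\nu\equiv0$ this motion is a ray, so $K\subset\pi(L)$. Yet for any feedback, a closed loop solution that passes through $(2,0)$ at time $0$ lies on $K$ at time $-\ln(3/2)$ and tends to $a$.

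One strict inequality restores the result. The proof uses two known ideas: the costate measures the sensitivity of the cost \cite{Cannarsa}, and a control that is good for all gradients at a point is good near that point \cite{Rifford}.

\begin{theorem}\label{sufficient}
Assume (\ref{bound}), i, ii and
\begin{equation}\label{strict}
\langle\nabla V(x),f(x,w(x))\rangle<0\qquad\mbox{for }V(x)=\varepsilon .
\end{equation}
Then the system is stabilizable over every compact $K\subset B\cup\pi(L)$, by a stationary feedback that equals $w$ on $B$ and takes finitely many values outside $B$.
\end{theorem}

{\bf Proof.} Let $L^T$ consist of the initial points of rays with $s\le T$. Let $\tau(x)$ be the least time in which a trajectory from $x$ reaches $B$. By (\ref{growth}), Gronwall's inequality, Arzel\`a's theorem and Lemma \ref{closure}, the set $L^T$ is compact, and $\tau$ is lower semicontinuous and is attained where finite.

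\emph{The Hamiltonian.} Put $H(z)=\min_uS(z,u)$. Along an extremal, $H(z(t))$ is Lipschitz. Fix a time $t$ at which it is differentiable and $\dot z\in G(z)$. For each minimizer $u$ at $z(t)$, the function $S(z(\cdot),u)-H(z(\cdot))$ has a minimum at $t$, so $\dot H=\langle\nabla_zS(z,u),\dot z\rangle$. Averaging over minimizers gives $\dot H=\langle J^{-1}\dot z,\dot z\rangle=0$. Hence (\ref{strict}) and ii imply
\begin{equation}\label{negative}
\langle\nu,f(x,k(x))\rangle=H(x,\nu)<0\qquad\mbox{for }(x,\nu)\in L .
\end{equation}

\emph{Points near a ray.} We use Filippov's lemma \cite{Filippov62}: if $\Psi$ is continuous, $A$ is compact and $v(t)\in\Psi(t,A)$ is measurable, then $v(t)=\Psi(t,a(t))$ for a measurable $a(t)\in A$. With Carath\'eodory's theorem, it shows that a ray on $[0,s]$ starting at $(x,\nu)$ solves
\[
\dot x=g(t,x),\qquad\dot\nu=-g_x(t,x)^{\top}\nu,\qquad
g(t,\cdot)=\sum_{j=0}^{2n}\lambda_j(t)f(\cdot,u_j(t)),
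\]
with measurable convex weights and controls. Let $\Phi(x')$ be the value of $V$ at time $s$ on the solution of $\dot x=g(t,x)$ that starts at $x'$. The costate solves the adjoint of the variational equation, so $\Phi(x)=\varepsilon$ and $\nabla\Phi(x)=\nu$. Let $M>0$ bound $|\langle\nabla V,f\rangle|$ on $B\times\Omega$. Since $V$ changes at rate at most $M$ in $B$,
\begin{equation}\label{gain}
\tau(x')\le s-\frac{\varepsilon-\Phi(x')}{M}\qquad\mbox{if }x'\notin B\mbox{ and }\Phi(x')\le\varepsilon .
\end{equation}
By (\ref{strict}), a constant control continues the ray into the open set $\{V<\varepsilon\}$, and the same controls bring nearby initial points there too. So $\tau$ is bounded near each point of $K$, and we can fix $T$ with $\tau\le T$ on $K$.

\emph{The feedback.} By (\ref{negative}) and compactness of $L^T$, each $x\in\pi(L^T)$ is the center of a closed ball $D$ such that $\langle\nu',f(x',k(x))\rangle<0$ whenever $(x',\nu')\in L^T$ and $x'\in D$. Choose finitely many such balls $D_j$ whose interiors cover $\pi(L^T)$, and let $k_j$ be the values of $k$ at their centers. Put $A(x)=\co\{f(x,k_j):x\in D_j\}$. By compactness there is $\gamma>0$ with
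\begin{equation}\label{gamma}
\langle\nu,v\rangle\le-\gamma\qquad\mbox{for }(x,\nu)\in L^T,\ v\in A(x).
\end{equation}
Define $\kappa=w$ on $B$. Outside $B$ let $\kappa(x)=k_j$ for the least $j$ with $x\in D_j$, and $\kappa(x)=k_1$ if there is no such $j$. As the balls are closed, $A(x)$ contains all limits of $f(x',\kappa(x'))$ when $x'\notin B$ tends to $x\in\pi(L^T)$.

\emph{Reaching $B$.} Let $y$ be a closed loop solution with $y(0)\in K$, and put $c=\gamma/(2M)$. The set $\{t\ge0:\tau(y(t))\le T-ct\}$ is compact and contains $0$. Let $t$ be its largest element, and suppose that $x=y(t)\notin B$. Apply Lemma \ref{compare} to a trajectory that reaches $B$ from $x$ in time $s=\tau(x)$. The resulting extremal ends in $B$, and by minimality of $s$ it ends on $\{V=\varepsilon\}$. So it is a ray, starting at some $(x,\nu)\in L^T$. As $\sigma\downarrow0$, the distance from $(y(t+\sigma)-x)/\sigma$ to $A(x)$ tends to zero. By (\ref{gamma}), $\Phi(y(t+\sigma))\le\varepsilon-\gamma\sigma/2$ for small $\sigma>0$. Now (\ref{gain}) gives $\tau(y(t+\sigma))\le\tau(x)-c\sigma$, contrary to the choice of $t$. Hence $y$ reaches $B$.

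\emph{Inside $B$.} If $V(x)=\varepsilon$, then $(x,\nabla V(x))\in L^T$. By (\ref{gamma}), $V$ decreases along the closed loop in a thin layer outside $B$, so $y$ cannot leave $B$. At a point with $V(x)=\varepsilon$, a Filippov velocity for $\kappa$ is a convex combination of a vector of $A(x)$ and a limit velocity $v$ from within $B$. The latter is a Filippov velocity for $w$, and $\langle\nabla V(x),v\rangle\le0$ by i. For almost every time at which $V(y)=\varepsilon$ we have $\langle\nabla V(y),\dot y\rangle=0$, so by (\ref{gamma}) the vector of $A(x)$ has weight zero. Thus, once in $B$, the function $y$ solves the closed loop system for $w$ and tends to the origin. The equilibrium is stable because $\kappa=w$ near it.

{\bf Q.E.D.}

\vspace{0.1cm}

We have not determined whether (\ref{strict}) can be weakened to the requirement that $\nabla V\ne0$ on $\{V=\varepsilon\}$. That intermediate case includes the double integrator as treated in \cite{Nikitin}. Theorem \ref{necessary} needs no such additional hypothesis.

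\end{document}
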